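# Existence and collapse of minimum Rényi pseudodistance estimators in linear regression with many covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimum Rényi pseudodistance (RP) estimators depend on a tuning parameter $\alpha$ that trades efficiency for robustness. In the multiple linear regression model (MLRM) with unknown scale their objective function is unbounded, and a natural estimator is a local maximum of its profile in the scale. For a fixed number $p$ of covariates, the asymptotic theory puts no limit on $\alpha$. We show that there is a limit when the errors are normal and $p/n\to\kappa\in(0,1)$. Beyond a critical value of $\alpha$ the profile is monotone with probability tending to one, so the scale estimate collapses although there are no outliers. For every full-rank design this happens if $\alpha>2.65\,\kappa^{-2/3}$, and an example shows that the bound is optimal within a factor of five as $\kappa\to0$. For designs whose leverages are all comparable, the critical value of $1+\alpha$ has exact order $\kappa^{-2/5}$, and no design gives a smaller order. For Gaussian designs the critical value is asymptotic to $\frac35(8\sqrt2/9)^{2/5}\kappa^{-2/5}$ as $\kappa\to0$.

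## 1 Introduction

Minimum divergence methods give robust alternatives to maximum likelihood. The RP is convenient among them because it requires no density estimate. It was introduced by Jones et al. [13] and developed by Fujisawa and Eguchi [9], as the $\gamma$-divergence, and by Broniatowski et al. [3]. Castilla, Jaenada and Pardo [6] extended the method to independent, non-identically distributed observations. Their main application is the MLRM

$$Y_i=X_i^T\beta^*+\sigma^*\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

with fixed $X_i\in\mathbb R^p$ and independent standard normal $\varepsilon_i$. Up to a constant factor, the function to be maximized is

$$H_n^\alpha(\beta,\sigma)=\frac{\sigma^{-a}}{n}\sum_{i=1}^n\exp\left(-\frac{\alpha(Y_i-X_i^T\beta)^2}{2\sigma^2}\right),\qquad a=\frac{\alpha}{1+\alpha}.\tag{2}$$

For fixed $p$, regular designs and every $\alpha>0$, they obtain consistent and asymptotically normal roots of the estimating equations. In that theory a large $\alpha$ costs efficiency, but the estimator remains available.

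Function (2) tends to infinity when one observation is fitted exactly and $\sigma\to0$. Broniatowski and Vajda [4] suggest keeping the scale away from zero. Kuchibhotla et al. [14] study the spurious optima and stress that the useful solution is a local one. Both remedies require a useful local solution to exist.

When $p$ is proportional to $n$, robust scales are known to be biased downwards (Maronna and Yohai [17]), and convex M-estimators are well understood [7, 8]. For non-convex losses, the closest results that we know are those of Vilucchio et al. [20] and Montanari and Saeed [18]. They treat Gaussian designs and a loss with a fixed scale, and their exact limits require a stability condition or a sufficiently large $n/p$. To prove that the minimum RP estimator does not exist, one must control all scales simultaneously, including arbitrarily small ones. The question is analogous to the existence of the logistic maximum likelihood estimator, settled for Gaussian designs by Candès and Sur [5].

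This paper determines how far the existence result of [6] extends in $p$ and $\alpha$. Section 2 defines the critical tuning parameter. Section 3 bounds it for arbitrary designs and shows that the bound has the best possible order. Section 4 shows that order $(1+\alpha)^{5/2}$ observations per covariate are necessary and sufficient when the leverages are comparable. Section 5 gives the asymptotically exact constant for Gaussian designs. The proofs are in the Appendix.

## 2 The minimum RP estimator and its critical tuning parameter

Let $\mathbb X$ be the design matrix, $L$ its column space and $h_{ii}=X_i^T(\mathbb X^T\mathbb X)^{-1}X_i$ the leverages. Throughout we assume (1) and the following condition.

**D1.** $\mathbb X$ has rank $p$, and $p/n\to\kappa\in(0,1)$.

The design is fixed, except in Section 5, where its rows are independent and expectations include them. "With high probability" means with probability tending to one as $n\to\infty$.

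**Definition 2.1.** A pair $(\widehat\beta,\widehat\sigma)$ is a *proper* minimum RP estimator if it maximizes $H_n^\alpha$ over $\mathbb R^p\times U$ for some open interval $U\ni\widehat\sigma$. If there is no such pair, the estimator *collapses*.

Write

$$w(t)=e^{-t^2/2},\qquad \psi(t)=tw(t),\qquad d(t)=\psi'(t)=(1-t^2)w(t),$$

and define

$$F(y)=\max_{v\in L}\sum_{i=1}^n w(y_i-v_i),\qquad W_n(\tau)=\frac1nF(\tau\varepsilon).$$

The maximum is attained. Indeed, take a maximizing sequence whose coordinates converge in $[-\infty,\infty]$. Coordinate projections of $L$ are closed, so some $v\in L$ matches all the finite limits, and this $v$ is a maximizer.

With $\tau=\sqrt\alpha\,\sigma^*/\sigma$, the profile $\max_\beta H_n^\alpha(\beta,\sigma)$ is proportional to $\tau^aW_n(\tau)$. This function is positive and continuous, and it tends to zero with $\tau$. Hence the estimator collapses exactly when $\tau^aW_n(\tau)$ is strictly increasing. In that case, maximizing (2) under any constraint $\sigma\ge\sigma_0$ returns $\sigma_0$.

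Since $W_n$ does not depend on $\alpha$, collapse at one value of $\alpha$ implies collapse at all larger values. Each sample therefore has a *critical tuning parameter* in $[0,\infty]$ that separates existence from collapse.

For given $\tau$, let $t=\tau\varepsilon-\widehat v$ be the residual vector of a measurably chosen maximizer. Put $w_i=w(t_i)$, $\psi_i=\psi(t_i)$ and $d_i=d(t_i)$. Maximality gives

$$\sum_i\psi_iX_i=0,\qquad \sum_i d_iX_iX_i^T\succeq0.\tag{3}$$

With a bar denoting an average over $i$, set

$$W(\tau)=E\,\overline w,\qquad A(\tau)=E\,\overline{t^2w},\qquad D(\tau)=E\,\overline d=W(\tau)-A(\tau).$$

These functions depend on $n$ and on the design.

**Lemma 2.2.** *Under D1:*

1. *$W\ge p/n$, $\tau W'=-A$, $(\tau W)'=D$, and $\sup_\tau|W_n(\tau)-W(\tau)|\to0$ in probability.*
2. *If there is $a_0<a$ such that $A\le a_0W$ for all $\tau$ and all large $n$, the estimator collapses with high probability.*
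3. *If $\liminf_n \tau_0^aW(\tau_0)/(\tau_1^aW(\tau_1))>1$ for some fixed $\tau_0<\tau_1$, a proper estimator exists with high probability.*

## 3 Collapse for arbitrary designs

By Lemma 2.2, collapse follows from lower bounds on $D$. We obtain them by measuring what is gained from refitting after one observation is deleted or perturbed. At $y=\tau\varepsilon$, let

$$F_i=\max_{v\in L}\sum_{j\ne i}w(y_j-v_j),\qquad \Delta_i=F-F_i,\qquad G_i=w_i-\Delta_i,$$

$$R_i=\sup_{v\in L}\Big(2d_iv_i-\sum_jd_jv_j^2\Big).$$

Then $0\le\Delta_i\le w_i$ and $G_i,R_i\ge0$. In particular, $F$ is self-bounding in the sense of [2]. The next lemma combines this property with Gaussian integration by parts. It requires neither uniqueness nor stability of the maximizer.

**Lemma 3.1.** *For every design, every $\tau>0$ and every $i$,*

$$nA=\sum_jE[\Delta_j(1-\varepsilon_j^2)],\qquad nD=\sum_jE[G_j+\Delta_j\varepsilon_j^2],\tag{4}$$

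$$Ed_i\ge\tau^{-2}E[\Delta_i(1-\varepsilon_i^2)]+ER_i.\tag{5}$$

*Consequently,*

$$D\ge\tau^{-2}A+E\overline R.\tag{6}$$

**Theorem 3.2.** *Under D1, the estimator collapses with high probability if*

$$\frac1\kappa<\max\left\{1+\sqrt{\frac{\pi e}{2}}\,\frac{\alpha}{1+\alpha},\ \ \frac18\sqrt{\frac{3\pi}{e}}\,\alpha^{3/2}\right\}.\tag{7}$$

*In particular, it does so if $\alpha>2.65\,\kappa^{-2/3}$.*

The following design shows that only the constants in (7) can be improved.

**Theorem 3.3.** *Assume D1 and let $\mathbb X=(I_p,0)^T$. With high probability, a proper estimator exists if*

$$\frac1\kappa>1+\frac{3\sqrt3}{2}\,\alpha\sqrt{1+\alpha},\tag{8}$$

*and the estimator collapses if the reverse strict inequality holds.*

**Remark 3.4.** After subtracting one, the right sides of (7) and (8) are within an absolute factor of each other for all $\alpha>0$. As $\kappa\to0$, the ratio of the corresponding values of $\alpha$ tends to $(144e/\pi)^{1/3}<5$. Table 1 evaluates both formulas.

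*Table 1. Observations per covariate.*

| $\alpha$ | 0.2 | 0.5 | 1 | 1.5 | 5 | 10 |
|---|---|---|---|---|---|---|
| Necessary for every design, (7) | 1.34 | 1.69 | 2.03 | 2.24 | 2.72 | 7.36 |
| Exact for the design in (8) | 1.57 | 2.59 | 4.67 | 7.16 | 32.82 | 87.17 |

## 4 Designs with comparable leverages

The design in Theorem 3.3 has leverages zero and one. Condition M2 of [6] asks instead for uniformly small leverages. We use a two-sided version suited to growing $p$.

**D2.** There is a constant $K\ge1$ such that $K^{-1}p/n\le h_{ii}\le Kp/n$ for all $i$.

For example, balanced analysis of variance designs and orthogonal designs with entries $\pm1$ satisfy D2 with $K=1$. Under D2 the exponent $2/3$ becomes $2/5$.

**Theorem 4.1.** *There is a constant $C_K$, depending only on $K$, such that under D1 and D2 the estimator collapses with high probability if $1+\alpha>C_K\kappa^{-2/5}$.*

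The converse needs no condition on the leverages.

**Theorem 4.2.** *There is an absolute constant $c>0$ such that under D1 a proper estimator exists with high probability if $1+\alpha<c\,\kappa^{-2/5}$.*

**Remark 4.3.** For fixed $\sigma$, maximizing (2) is a kernel mode regression with bandwidth $\sigma/\sqrt\alpha$. At $\sigma=\sigma^*$, the critical bandwidth has order $\sigma^*(n/p)^{-1/5}$. This is the exponent familiar from mode estimation [12].

## 5 Gaussian designs

We now consider a many-covariate analogue, without intercept, of the fixed-normal design of [6].

**D3.** The $X_i$ are independent $N(0,\Sigma)$ vectors, independent of the errors, and $\Sigma$ is nonsingular.

Let

$$c_0=\frac{3}{4\sqrt2},\qquad C_*=\frac35\left(\frac{2}{3c_0}\right)^{2/5}=\frac35\left(\frac{8\sqrt2}{9}\right)^{2/5}\approx0.6575.$$

**Theorem 5.1.** *Fix $\xi,\eta>0$. There is $\kappa_0(\xi,\eta)>0$ such that, under D1 and D3 with $\kappa<\kappa_0$ and $\alpha=\xi\kappa^{-2/5}$, the following hold with high probability.*

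1. *If $\xi>C_*$, the estimator collapses.*
2. *If $\xi<C_*$, there is a proper estimator with $|\widehat\sigma/\sigma^*-s(\xi)|\le\eta$, where $s(\xi)$ is the largest root of $s^3(1-s^2)=c_0\xi^{5/2}$.*

As $\xi$ increases from $0$ to $C_*$, the ratio $s(\xi)^2$ decreases from $1$ to $3/5$. Thus, in the limit $\kappa\to0$, this variance estimate falls to 60% of the true variance and then ceases to exist.

**Remark 5.2.** The relative efficiency of the scale estimator computed in [6] satisfies $\mathrm{ARE}(\widehat\sigma_\alpha)\sim(8\sqrt2/3)\alpha^{-5/2}$ as $\alpha\to\infty$. The threshold can therefore be written as

$$\kappa\sim\tfrac13(3/5)^{5/2}\,\mathrm{ARE}(\widehat\sigma_\alpha)\approx0.093\,\mathrm{ARE}(\widehat\sigma_\alpha).$$

Definition 2.1 requires a global maximum in $\beta$. At the cost of a logarithmic factor, we can also exclude all other local maxima unless their average weight is very small.

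**Theorem 5.3.** *There are absolute constants $C,\kappa_0>0$ with the following property. Assume D1 and D3, with $\kappa<\kappa_0$ and $\alpha>C\kappa^{-2/5}\log^{1/10}(1/\kappa)$. Then, with high probability, every local maximizer $(\beta,\sigma)$ of (2) satisfies*

$$\frac1n\sum_i\exp\left(-\frac{\alpha(Y_i-X_i^T\beta)^2}{2\sigma^2}\right)<\kappa^{4/5}.$$

At the true parameter this average tends to $(1+\alpha)^{-1/2}$, which has order $\kappa^{1/5}$ when $\alpha$ has order $\kappa^{-2/5}$.

## 6 Concluding remarks

Even on clean normal data, the ratio $n/p$ limits the tuning parameter of the minimum RP estimator. For large $\alpha$, the most favourable designs need order $\alpha^{3/2}$ observations per covariate, and designs with comparable leverages need order $\alpha^{5/2}$.

The constants in Section 4 have not been optimized, and Theorem 4.2 asserts existence only. The constant $C_*$ refers to the limit $n\to\infty$ followed by $\kappa\to0$. We have not determined the exact Gaussian threshold for a given moderate $\alpha$.

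## Appendix A. Proof of Results

The letter $C$ denotes absolute constants that may change from line to line.

### A.1 Proof of Lemma 2.2

Some $p$ observations can be interpolated, so $W_n\ge p/n$. For every $\theta>0$,

$$W_n(\theta\tau)\ge\overline{w(\theta t)},\tag{9}$$

with equality at $\theta=1$. The function $W$ is smooth, being the integral of a bounded function against the $N(0,\tau^2I_n)$ density. Taking expectations in (9) and comparing derivatives at $\theta=1$ gives $\tau W'=-A$, and hence $(\tau W)'=D$.

Replacing one observation changes $F$ by at most one. The Efron–Stein inequality [2] therefore gives $\operatorname{Var}W_n(\tau)\le1/n$. By (9), $W_n$ and $W$ are nonincreasing, and both extend continuously to $[0,\infty]$. Choose $k+1$ points, including $0$ and $\infty$, between which $W$ varies by at most $1/k$. Chebyshev's inequality at these points, together with monotonicity, proves the uniform convergence.

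For part 2, let $\tau$ be a local maximum of $\tau^aW_n(\tau)$. By (9), $\theta^a\overline{w(\theta t)}$ has a local maximum at $1$, so $\overline{t^2w}=a\overline w$. Jensen's inequality then gives

$$W_n(\theta\tau)\ge e^{a(1-\theta^2)/2}W_n(\tau).$$

The hypothesis gives $W(\theta\tau)\le\theta^{-a_0}W(\tau)$ for $\theta<1$. Fix $\theta<1$ so close to one that $e^{a(1-\theta^2)/2}>\theta^{-a_0}$. Then

$$\big(e^{a(1-\theta^2)/2}-\theta^{-a_0}\big)\frac pn\le3\sup|W_n-W|,$$

an event whose probability tends to zero.

Part 3 follows from part 1, because $\tau^aW_n(\tau)$ is then not increasing, with high probability. ∎

### A.2 Proof of Lemma 3.1

Since $F_i$ is independent of $\varepsilon_i$,

$$E[F(\varepsilon_i^2-1)]=E[\Delta_i(\varepsilon_i^2-1)],\tag{10}$$

where $F$ and $\Delta_i$ are evaluated at $\tau\varepsilon$. Differentiating the normal density in $\tau$ shows that $n\tau W'$ is the sum over $i$ of the left sides. This proves the first identity in (4). The second follows from $w_i=G_i+\Delta_i$.

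Let $e_i$ be the $i$-th coordinate vector and

$$Q_\eta=\eta^{-2}\big[F(y+\eta e_i)+F(y-\eta e_i)-2F(y)\big].$$

Using the fit $\widehat v$ at both perturbed points gives $Q_\eta\ge-1$, since $w''\ge-1$. Using the fits $\widehat v\pm\eta v$, for any $v\in L$, gives

$$\liminf_{\eta\to0}Q_\eta\ge-d_i+2d_iv_i-\sum_jd_jv_j^2.$$

Hence $\liminf Q_\eta\ge R_i-d_i$. Moving the differences onto the normal density shows that $EQ_\eta$ tends to $\tau^{-2}$ times (10). Fatou's lemma gives (5), and summing over $i$ gives (6). ∎

### A.3 Proof of Theorem 3.2

In this proof and in A.5 we write $\kappa$ for $p/n$. The inequalities obtained hold for each $n$ and each $\tau$.

Let $r$ be the projection of $\varepsilon$ on $L^\perp$. Then $\Delta_i\in[0,1]$ is a function of $r$. Moreover, $r_i\sim N(0,1-h_{ii})$ and $E[1-\varepsilon_i^2\mid r]=1-h_{ii}-r_i^2$. By (4),

$$A\le\frac1n\sum_iE(1-h_{ii}-r_i^2)_+=\sqrt{\frac2{\pi e}}\,(1-\kappa)\le\sqrt{\frac2{\pi e}}\Big(\frac1\kappa-1\Big)W.$$

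Lemma 2.2 now gives the first bound in (7).

For the second, put $B=\sum_iw_iX_iX_i^T$ and $k_i=w_iX_i^TB^{-1}X_i$, so that $\sum_ik_i=p$. Since $d_j\le w_j$,

$$R_i\ge d_i^2X_i^TB^{-1}X_i=k_iw_i(1-t_i^2)^2.$$

The inequality $e^x\ge1+x$ gives $w(t_j-v_j)-w_j\ge\psi_jv_j-w_jv_j^2/2$. Summing over $j\ne i$ and using (3),

$$G_i\ge\sup_{v\in L}\Big(-\psi_iv_i-\frac12\sum_jw_jv_j^2\Big)=\frac12k_iw_it_i^2.$$

Therefore $R_i+2G_i\ge k_iw_i(1-t_i^2+t_i^4)\ge\frac34k_iw_i$.

Multiply the matrix in (3) by $B^{-1}$ and take the trace. This gives $\sum_ik_it_i^2\le p$, so $\sum_ik_iw_i\ge pe^{-1/2}$ by Jensen's inequality.

Under the measure $\Delta_i\,dP$, the variable $\varepsilon_i$ has density at most $(2\pi)^{-1/2}$. For a given total mass, its second moment is smallest when this bound is attained on a centred interval. Thus $E[\Delta_i\varepsilon_i^2]\ge\frac\pi6(E\Delta_i)^3$. By (4), the average of the $E\Delta_i$ is at least $A$.

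Adding (6) to twice the second identity in (4), divided by $n$, we obtain

$$D\ge\frac\pi9A^3+\frac{\kappa}{4\sqrt e}\ge\Big(\frac{3\pi\kappa^2}{64e}\Big)^{1/3}A.\tag{11}$$

The last step is the arithmetic–geometric mean inequality. Since $A\le\alpha_0D$ is equivalent to $A\le\frac{\alpha_0}{1+\alpha_0}W$, Lemma 2.2 completes the proof. ∎

### A.4 Proof of Theorem 3.3

Let $u=(1+\tau^2)^{-1/2}$. For this design,

$$W=\frac pn+\Big(1-\frac pn\Big)u,\qquad A=\Big(1-\frac pn\Big)u(1-u^2).$$

Consequently,

$$\max_\tau(A-aW)=2\Big(1-\frac pn\Big)\Big(\frac{1-a}{3}\Big)^{3/2}-a\,\frac pn.$$

The limit is positive exactly under (8). In that case the limit of $\tau^aW$ decreases on some interval, and part 3 of Lemma 2.2 applies. If the limit is negative, it remains so for a slightly smaller $a$, and part 2 applies. ∎

### A.5 Proof of Theorem 4.1

Fix $\tau$ and put $\delta=D/W$, which is positive by (11). By Lemma 2.2 it suffices to prove

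$$\kappa\le C_K'\delta^{5/2}\tag{12}$$

with $C_K'$ depending only on $K$. Set

$$\rho=(8e^8\delta)^{1/2},\qquad \Lambda=64K^2,\qquad s=\frac{16K\delta}{\psi(5)}.$$

We may assume $\delta\le1/10$, $\rho\le1$ and $Ks\le1$, since otherwise (12) is trivial. We also take the columns of $\mathbb X$ orthonormal, so that $|X_i|^2=h_{ii}$.

*Step 1: the Hessian has small trace.* Let $M=\sum_id_iX_iX_i^T\succeq0$. By (6), $\tau^2\ge A/D\ge1$. By (5), the negative part of $Ed_i$ is then at most $E[\Delta_i\varepsilon_i^2]$. By (4), these bounds sum to at most $nD$. Hence

$$E\operatorname{tr}M\le K\kappa\sum_i(Ed_i)_+\le2K\kappa\delta\,nW.\tag{13}$$

*Step 2: many residuals have moderate size.* Residuals with $|t_i|<1/2$ contribute at most $W/4$ to $A$. For $|t|>4$ we have $t^2w(t)\le16e^{-6}w(t/2)$. Since $\tau W$ is increasing, (9) gives

$$E\,\overline{w(t/2)}\le W(\tau/2)\le2W(\tau).$$

Residuals with $|t_i|>4$ therefore contribute at most $0.08W$. As $A\ge0.9W$ and $t^2w(t)\le1$, the expected number of indices with $1/2\le|t_i|\le4$ is at least $nW/2$.

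Let $T=\{i:|\varepsilon_i|\le\rho\}$. By (4),

$$E\sum_{i\notin T}w_i\le\sum_iE[G_i+\rho^{-2}\Delta_i\varepsilon_i^2]\le\frac{nD}{\rho^2}=\frac{e^{-8}nW}{8}.$$

Thus the expected number of indices outside $T$ with $|t_i|\le4$ is at most $nW/8$.

*Step 3: their covariates are well spread.* Let $S=\sum_{i\in T}X_iX_i^T$ and $q=P(i\in T)\le\rho$. The events $\{i\in T\}$ are independent, so

$$E\operatorname{tr}(S-qI)^2\le q\sum_ih_{ii}^2\le\rho K\kappa p.$$

Let $\Pi$ be the projection on the eigenspaces of $S$ with eigenvalue at most $\Lambda\rho$. Every larger eigenvalue $\lambda$ satisfies $(\lambda-q)^2\ge\lambda\Lambda\rho/4$. Therefore

$$E\sum_{i\in T}X_i^T(I-\Pi)X_i\le\frac{4K\kappa p}{\Lambda}=\frac{\kappa p}{16K}.$$

By D2, the expected number of $i\in T$ with $X_i^T\Pi X_i<\kappa/(2K)$ is at most $p/8\le nW/8$. It follows that

$$\mathcal I=\{i\in T:\ 1/2\le|t_i|\le4,\ X_i^T\Pi X_i\ge\kappa/(2K)\}$$

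satisfies $E|\mathcal I|\ge nW/4$. Also,

$$Q:=\sum_{i\in\mathcal I}\Pi X_iX_i^T\Pi\preceq\Lambda\rho I.$$

*Step 4: deletion and refitting.* For $v\in L$ put $\Phi(v)=\sum_j[w(t_j-v_j)-w_j]$. Global maximality gives $\Phi(-v)\le0$. For real $t$ and $z$,

$$w(t-z)+w(t+z)=2w(t)e^{-z^2/2}\cosh(tz)\ge2w(t)\Big(1-\frac{z^2}2\Big)\Big(1+\frac{t^2z^2}2\Big).$$

Consequently,

$$\Phi(v)\ge\Phi(v)+\Phi(-v)\ge-\sum_jd_jv_j^2-\frac12\sum_jt_j^2w_jv_j^4.\tag{14}$$

For $i\in\mathcal I$ define $v^{(i)}\in L$ by

$$v^{(i)}_j=-\frac s\kappa\operatorname{sgn}(t_i)\,X_j^T\Pi X_i.$$

Its coordinates are at most $Ks\le1$ in absolute value, and it increases the $i$-th absolute residual by at least $s/(2K)$. Since $\psi\ge\psi(5)$ on $[1/2,5]$,

$$G_i\ge\Phi(v^{(i)})+w_i-w(t_i-v_i^{(i)})\ge\Phi(v^{(i)})+8\delta.\tag{15}$$

Using $M\succeq0$ and the bound on $Q$,

$$\sum_{i\in\mathcal I}\sum_jd_j(v_j^{(i)})^2=\frac{s^2}{\kappa^2}\operatorname{tr}(MQ)\le\frac{s^2\Lambda\rho}{\kappa^2}\operatorname{tr}M,$$

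$$\sum_{i\in\mathcal I}(v_j^{(i)})^4\le\frac{K^2s^4}{\kappa^2}X_j^TQX_j\le\frac{K^3s^4\Lambda\rho}{\kappa}.$$

Sum (15) over $\mathcal I$, take expectations and divide by $nW$. By (4), (13) and (14),

$$\delta\ge2\delta-\frac{\Lambda\rho}{\kappa}\Big(2Ks^2\delta+\frac12K^3s^4\Big).$$

The subtracted term is at most $C_K'\delta^{7/2}/\kappa$, which proves (12). ∎

### A.6 Proof of Theorem 4.2

Take $\tau=\kappa^{-1/5}$ and $n$ large. We shall prove

$$\tau W(\tau)\le1+C\tau^{-2}.\tag{16}$$

The argument uses symmetrization with an offset, in the manner of [15].

Put $\gamma_i=\min(\varepsilon_i^2,1)/4$ and $f_i=w(\tau\varepsilon_i-v_i)$. Since $1+2\gamma_i\le e^{\varepsilon_i^2/2}$, we have $E[(1+2\gamma_i)f_i]\le1/\tau$ for every fixed $v$. Let primes refer to an independent copy of the errors. Then

$$nW-\frac n\tau\le E\sup_{v\in L}\sum_i\Big\{\big[(1+\gamma_i)f_i-(1+\gamma_i')f_i'\big]-\gamma_if_i-\gamma_i'f_i'\Big\}.$$

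Exchanging $\varepsilon_i$ and $\varepsilon_i'$ changes the sign of the square bracket and preserves the rest. We may thus insert independent random signs $\zeta_i$. Moreover, $w(t)=\int_0^\infty1\{|t|\le r\}\psi(r)\,dr$ and $\int_0^\infty\psi=1$. Hence

$$nW-\frac n\tau\le2E\max_{S\in\mathcal S}\sum_{i\in S}\big[(1+\gamma_i)\zeta_i-\gamma_i\big],\tag{17}$$

where $\mathcal S$ consists of the sets $\{i:|\tau\varepsilon_i-X_i^Tb|\le r\}$ and the empty set. These sets are cut out by two half-spaces, so their VC dimension is at most $Cp$.

Condition on the errors and consider a block $B$ of $m$ indices. Let $U(k)$ be the largest value of $|\sum_{i\in S\cap B}(1+\gamma_i)\zeta_i|$ subject to $|S\cap B|\le k$. The indicator vectors of these sets have Euclidean covering number at most $(em/r^2)^{Cp}$ at radius $r\le\sqrt m$. Dudley's entropy bound then gives

$$E_\zeta U(k)^2\le Cpk\log(e+m/k).\tag{18}$$

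See [19, Sections 2.2 and 2.6] for both facts.

Suppose that $\gamma_i\ge g>0$ on $B$, and put $k_l=2^lp/g^2$. Separate the sets according to their size, and use $U-x\le U^2/(4x)$. The contribution of $B$ to the maximum in (17) is at most

$$U(k_0)+\sum_{l\ge1:\,k_{l-1}<m}\frac{U(k_l)^2}{4gk_{l-1}}.$$

By (18), its conditional mean is at most

$$C\,\frac pg\log^2\Big(e+\frac{mg^2}{p}\Big),\tag{19}$$

which is concave in $m$.

Now use the blocks

$$B_0=\{i:|\varepsilon_i|\le1/\tau\},\qquad B_j=\{i:2^{j-1}/\tau<\min(|\varepsilon_i|,1)\le2^j/\tau\},\quad j\ge1.$$

They satisfy $E|B_j|\le2^jn/\tau$. By (18), $B_0$ contributes at most $C\sqrt{pn/\tau}$ in expectation. For $j\ge1$, apply (19) with $g=4^{j-2}\tau^{-2}$. Since $p/n\to\tau^{-5}$, the contribution is at most $Cp\tau^2j^24^{-j}$. The total is at most $Cn\tau^{-3}$, proving (16).

The fit $v=0$ gives $(\tau/2)W(\tau/2)\ge(1+4\tau^{-2})^{-1/2}$. Therefore

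$$\frac{(\tau/2)^aW(\tau/2)}{\tau^aW(\tau)}\ge\exp\Big(\frac{\log2}{1+\alpha}-C\kappa^{2/5}\Big).$$

Part 3 of Lemma 2.2 completes the proof. ∎

### A.7 Proof of Theorem 5.1

We may take $\Sigma=I$. We let $n\to\infty$ first and $\kappa\to0$ afterwards. Thus $o(1)$ denotes a term bounded, for all large $n$, by a function of $\kappa$ that tends to zero. For random terms this is required with high probability. The exceptional events do not affect our estimates of expectations, because the quantities averaged are bounded for fixed $\kappa$, except for $R_i\ge0$, which is only bounded from below.

*Step 1: residual averages.* Put $\ell=\kappa\log(1/\kappa)$. For a class of VC dimension at most $Cp$, the relative deviation inequality [1, Theorem 5.1] gives, with high probability,

$$|P_n-P|\le C(\sqrt{\ell P}+\ell)$$

uniformly over the class.

Apply it to the sets $\{|\tau\varepsilon-X^Tb|\le r\}$. Their probabilities are at most $C(1+r)u$, where $u=(1+\tau^2+|b|^2)^{-1/2}$. Integrating in $r$ shows that, uniformly in $\tau$ and $b$, the residuals $\tau\varepsilon_i-X_i^Tb$ satisfy

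$$|\overline w-u|+|\overline d-u^3|+|\overline{d^2}-u\,c(u)|\le C(\sqrt{\ell u}+\ell).\tag{20}$$

Here $u$, $u^3$ and $u\,c(u)$ are the population means, and $c(u)\to(2\pi)^{-1/2}\int d(t)^2dt=c_0$ as $u\to0$.

Consider the range

$$\kappa^{-1/6}\le\tau\le\kappa^{-4/5}.\tag{21}$$

There the right side of (20) is $o(1/\tau)$. Comparing a maximizer $\widehat b$ with $b=0$ gives $u=(1+o(1))/\tau$ at $\widehat b$. Hence, uniformly on (21),

$$|\widehat b|=o(\tau),\qquad \tau\overline{d^2}=c_0+o(1),\qquad \tau W=1+o(1),\qquad \tau A=1+o(1).\tag{22}$$

*Step 2: the spectrum of the Hessian.* For $z\in[-1,1]^n$ let $M(z)=n^{-1}\sum_iz_iX_iX_i^T$. Let $m_k(z)$ be the $k$-th moment of the law with free cumulants $\kappa^{j-1}\overline{z^j}$, $j\ge1$. The Marchenko–Pastur theorem for real weights [16] gives

$$p^{-1}\operatorname{tr}M(z)^k-m_k(z)\to0\tag{23}$$

in probability, for each $k$ and every deterministic sequence of weight vectors.

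This convergence is uniform in $z$. To see this, note that $\|\mathbb X\|_{\rm op}\le3\sqrt n$ with high probability. On this convex set, the normalized trace is Lipschitz in $\mathbb X$ for the Frobenius norm, with constant $O_{k,\kappa}(1/n)$. By Gaussian concentration [2], a Lipschitz extension has fixed deviations from its median with probability $e^{-\Omega(n^2)}$. The medians approach $m_k(z)$ uniformly, since (23) holds along every sequence. A fixed-mesh net of $[-1,1]^n$ in the supremum norm has only $e^{O(n)}$ points, and both terms of (23) are Lipschitz in that norm. A union bound proves the claim.

We may therefore take $z=(d_i)$; write $M$ for the resulting matrix. For $j\ge3$, the standardized $j$-th free cumulant is at most $(\kappa/\overline{d^2})^{(j-2)/2}$ in absolute value. Whenever $\overline{d^2}\ge\kappa^{9/10}$, the spectral law of

$$(M-\overline d\,I)\big/\sqrt{\kappa\overline{d^2}}$$

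is thus within $o(1)$ of the semicircle law on $[-2,2]$, in bounded Lipschitz distance. In particular, for such weights,

$$M\succeq0\quad\Longrightarrow\quad\overline d\ge(2-o(1))\sqrt{\kappa\overline{d^2}}.\tag{24}$$

*Step 3: collapse.* On (21), put

$$J=\sqrt{c_0\kappa/\tau},\qquad N=M\big((d_i^2)\big),\qquad \chi=\max(\overline d/J,2).$$

By (3), (22) and (24), $\chi=\overline d/J+o(1)$. The first two moments in (23) give

$$p^{-1}\operatorname{tr}(\kappa J^{-2}N-I)^2=o(1).$$

For $x\ge2$ let $g(x)=(x-\sqrt{x^2-4})/2$. This is the mean of $(x+\lambda)^{-1}$ when $\lambda$ has the semicircle law. For any fixed $\theta>0$, the definition of $R_i$, the Cauchy–Schwarz inequality and Step 2 give

$$\overline R\ge\frac1n\operatorname{tr}\big[(M+\theta JI)^{-1}N\big]\ge J\big(g(\chi+\theta)-o(1)\big).$$

As $\theta$ is arbitrary and $g$ is uniformly continuous, $\overline R\ge J(g(\chi)-o(1))$.

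Let $m=E\chi=D/J+o(1)$. By (6), (22) and the convexity of $g$,

$$q:=m-g(m)\ge(1-o(1))\,\tau^{-3}/J-o(1).$$

We also have $q\ge1$ and $m=q+1/q$. Since $q+1/q$ increases on $[1,\infty)$, we conclude that, uniformly on (21),

$$D(\tau)\ge(1-o(1))D_0(\tau),\qquad D_0(\tau)=\begin{cases}\tau^{-3}+c_0\kappa\tau^2,&c_0\kappa\tau^5\le1,\\ 2\sqrt{c_0\kappa/\tau},&c_0\kappa\tau^5>1.\end{cases}\tag{25}$$

The same two-branch form occurs in the physics of a particle in a Gaussian random potential [10].

The function $\tau D_0(\tau)$ is smallest when $c_0\kappa\tau^5=2/3$, where it equals $\kappa^{2/5}/C_*$. Thus $A/D\le(C_*+o(1))\kappa^{-2/5}$ on (21).

For smaller $\tau$, (6) gives $A/D\le\kappa^{-1/3}$. For larger $\tau$, monotonicity and (22) give $A\le W\le2\kappa^{4/5}$. Averaging (11) over the design gives $D\ge p/(4\sqrt e\,n)$, so $A/D\le C\kappa^{-1/5}$ there. Part 1 now follows from Lemma 2.2.

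*Step 4: the profile.* Let $\tau=x\kappa^{-1/5}$, where $x>0$ is fixed and $c_0x^5\le1$. We claim that

$$\tau W(\tau)=1+\kappa^{2/5}\Big(-\frac1{2x^2}+\frac{c_0x^3}{3}+o(1)\Big).\tag{26}$$

For the lower bound, fix $\theta\in(0,1)$. The zero fit gives $\theta\tau W(\theta\tau)\ge1-(\theta\tau)^{-2}/2$. Integrate $(\tau W)'=D$ from $\theta\tau$ to $\tau$ using (25). This gives the lower bound with $x^3(1-\theta^3)$ in place of $x^3$, and $\theta$ is arbitrary.

For the upper bound, let $Z$, $Z'$ and $Z_0$ be independent standard normal vectors of dimensions $n$, $p$ and $1$. For compact $\mathcal K\subset\mathbb R^p\times\mathbb R^n$, Gordon's min–max inequality [11] implies

$$P\big(\exists(b,v)\in\mathcal K:\mathbb Xb=v\big)\le2P\big(\exists(b,v)\in\mathcal K:\big|v-|b|Z\big|\le|b||Z'|\big).\tag{27}$$

To obtain this form, compare $\omega^T(\mathbb Xb-v)+|b|Z_0$ with $\omega^T(|b|Z-v)+b^TZ'$. Minimize over $\mathcal K$ the maximum over unit vectors $\omega$, and restrict to $Z_0\le0$.

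By (22), $|\widehat b|\le r_0$ with high probability for a deterministic $r_0=o(\tau)$. Conditionally on the errors, apply (27) to the pairs with $|b|\le r_0$ and $|v|\le3\sqrt n\,r_0$ whose objective value is at least a given level.

For a pair on the right of (27), put $r=|b|$. Expand $w$ around $\tau\varepsilon_i-rZ_i$, using $|w''|\le1$ and

$$E\psi(\tau\varepsilon_i-rZ_i)^2\le\frac1{\tau\sqrt{2\pi}}\int\psi^2=\frac{2c_0}{3\tau}.$$

Now use the Cauchy–Schwarz inequality, $|Z'|^2/n\to\kappa$, and the law of large numbers, which is uniform for $r\le r_0$. They give

$$\limsup_nW(\tau)\le\max_{0\le r\le r_0}\left\{(1+\tau^2+r^2)^{-1/2}+r\sqrt{\frac{2c_0\kappa}{3\tau}}+\frac{\kappa r^2}{2}\right\}.$$

The first and last terms sum to $(1+\tau^2)^{-1/2}-(1+o(1))r^2/(2\tau^3)$. The maximum is therefore at most $(1+\tau^2)^{-1/2}+(1+o(1))c_0\kappa\tau^2/3$. This proves (26).

*Step 5: existence.* Let $\alpha=\xi\kappa^{-2/5}$. By (26), up to a term independent of $x$,

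$$\kappa^{-2/5}\log(\tau^aW)=\varphi(x)+o(1),\qquad \varphi(x)=-\frac{\log x}{\xi}-\frac1{2x^2}+\frac{c_0x^3}{3}.$$

If $\xi<C_*$, the function $x\varphi'(x)=x^{-2}+c_0x^3-1/\xi$ has two positive zeros. The smaller zero $x_-$ satisfies $c_0x_-^5<2/3$ and is a strict local maximum of $\varphi$.

Compare the profile at $x_-$ with its values at two nearby points, one on each side. By (26) and Lemma 2.2, for small $\kappa$ the sample profile has a local maximum between these two points with high probability. Finally, $\sigma/\sigma^*=\sqrt\xi/x$, and $\sqrt\xi/x_-$ is the largest root of $s^3(1-s^2)=c_0\xi^{5/2}$. ∎

### A.8 Proof of Theorem 5.3

Estimates (20) and (24) hold simultaneously for all parameter values. At a local maximizer of (2) we have $M\succeq0$, and the scale equation reads $\overline w=(1+\alpha)\overline d$. Suppose that $\overline w\ge\kappa^{4/5}$. Then (20) gives $\overline w=(1+o(1))u$.

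Let $C_1$ be a large absolute constant. If $u\ge C_1\ell^{1/5}$, then (20) gives $\overline d\ge u^3/2$, and so

$$1+\alpha\le3u^{-2}\le3\kappa^{-2/5}.$$

Otherwise $\overline{d^2}=(c_0+o(1))u\ge\kappa^{9/10}$, and (24) gives

$$1+\alpha\le C\sqrt{u/\kappa}\le C\kappa^{-2/5}\log^{1/10}(1/\kappa).$$

Both cases contradict the hypothesis when its constant is large enough. ∎

## References

[1] Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9, 323–375.

[2] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

[3] Broniatowski, M., Toma, A. and Vajda, I. (2012). Decomposable pseudodistances and applications in statistical estimation. *J. Statist. Plann. Inference* 142, 2574–2585.

[4] Broniatowski, M. and Vajda, I. (2009). Several applications of divergence criteria in continuous families. arXiv:0911.0937.

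[5] Candès, E. J. and Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Ann. Statist.* 48, 27–42.

[6] Castilla, E., Jaenada, M. and Pardo, L. (2021). Estimation and testing on independent not identically distributed observations based on Rényi's pseudodistances. arXiv:2102.12282.

[7] Donoho, D. and Montanari, A. (2016). High dimensional robust M-estimation: asymptotic variance via approximate message passing. *Probab. Theory Related Fields* 166, 935–969.

[8] El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci. USA* 110, 14557–14562.

[9] Fujisawa, H. and Eguchi, S. (2008). Robust parameter estimation with a small bias against heavy contamination. *J. Multivariate Anal.* 99, 2053–2081.

[10] Fyodorov, Y. V. and Le Doussal, P. (2018). Hessian spectrum at the global minimum of high-dimensional random landscapes. *J. Phys. A* 51, 474002.

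[11] Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50, 265–289.

[12] Has'minskii, R. Z. (1979). Lower bound for the risks of nonparametric estimates of the mode. In *Contributions to Statistics: Jaroslav Hájek Memorial Volume*. Reidel.

[13] Jones, M. C., Hjort, N. L., Harris, I. R. and Basu, A. (2001). A comparison of related density-based minimum divergence estimators. *Biometrika* 88, 865–873.

[14] Kuchibhotla, A. K., Mukherjee, S. and Basu, A. (2017). Statistical inference based on bridge divergences. arXiv:1706.05745.

[15] Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *Proceedings of the 28th Conference on Learning Theory*.

[16] Marchenko, V. A. and Pastur, L. A. (1967). Distribution of eigenvalues for some sets of random matrices. *Math. USSR Sbornik* 1, 457–483.

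[17] Maronna, R. A. and Yohai, V. J. (2010). Correcting MM estimates for "fat" data sets. *Comput. Statist. Data Anal.* 54, 3168–3173.

[18] Montanari, A. and Saeed, B. (2026). Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969.

[19] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

[20] Vilucchio, M., Dandi, Y., Pirio Rossignol, M., Gerbelot, C. and Krzakala, F. (2025). Asymptotics of non-convex generalized linear models in high-dimensions: a proof of the replica formula. arXiv:2502.20003.
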